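# When the first-order matrix exponential derivative works: a sharp threshold for surrogate Hamiltonian Monte Carlo on phylogenies

Claude

*Autonomous unpublished manuscript*

**Significance.** Bayesian phylogeography often runs Hamiltonian Monte Carlo with a deliberately crude gradient. Earlier theory bounds the error in a single matrix, which does not say whether the sampler will accept its proposals. We answer that question for a random-effects model with bounded log-rates. Many states help only if the chain leaves them at nearly equal rates, and a simple correction removes this restriction.

**Abstract.** We study Hamiltonian Monte Carlo (HMC) for a $d$-state continuous-time Markov chain on a phylogeny when the derivative of $e^{tQ}$ in direction $J$ is replaced by $te^{tQ}J$. Throughout, the data are generated by the model. For any tree and any generator with positive rates, we represent the resulting gradient error exactly and bound the rejections it causes. We then consider log-linear rates of order $1/d$, with bounded fixed effects and smooth bounded random effects, on any binary tree with $N$ observed tips and branch lengths bounded above and below. Put $\Delta^2=N(\sigma^2+1/d)$, where $\sigma^2$ is the variance across states of the prior mean exit rates. Suppose the surrogate dynamics are integrated exactly for a duration uniform on $[0,\tau_*]$. As $d,\Delta\to\infty$, the acceptance rate tends to one if $\tau_*\Delta\to0$ and to zero if $\tau_*\Delta\to\infty$. The affine correction of Didier et al. has the same threshold. A different closed-form correction reduces the mean squared gradient error to $O(N/d)$, whatever $\sigma$ is.

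---

Phylogeographic models let a continuous-time Markov chain with generator $Q$ move among $d$ locations along the branches of a tree [1]. Flexible versions have about $d^2$ parameters and call for gradient-based samplers. To make the gradient affordable, Magee et al. [2] replace the directional derivative $\nabla_Je^{tQ}$ by
$$\widetilde\nabla_Je^{tQ}=te^{tQ}J. \tag{1}$$
The Metropolis test in surrogate-trajectory HMC preserves the posterior for any such replacement [6, 7, 8]. The only question is whether proposals are still accepted, and in published analyses they are.

Didier, Glatt-Holtz, Holbrook, Magee and Suchard [3] set out to explain this. They find the large-$t$ behavior of the error in (1) and propose an affine correction. For an irreducible generator with stationary row vector $\pi$, and for directions with $J\mathbf 1=0$, it reads
$$\widehat\nabla_Je^{tQ}=t(e^{tQ}-\mathbf 1\pi)J. \tag{2}$$
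They prove that (2) becomes accurate as $d\to\infty$ for symmetric generators with iid sub-exponential rates. That result concerns matrix norms, in a scaling where a branch of fixed length carries order $d$ jumps. It involves neither the tree, the data nor the sampler.

Monti et al. [4] have since obtained exact gradients in $O(d^3+Nd^2)$ operations from an eigendecomposition. The approximation remains cheaper and is part of current software [5]. The authors of [4] expect it to work best for short branches or nearly commuting directions. Acceptance rates of the form $2\Phi(-\cdot)$, with $\Phi$ the normal distribution function, are familiar from the study of integrator error [9] and are proved for product targets in [10, 11]. We know of no earlier acceptance theory for (1). Here the posterior is not a product, ancestral states are hidden, and the force need not be a gradient.

In Theorem 1, we express the gradient error as the conditional expectation of a martingale. Theorem 2 and Corollary 3 turn this into a rejection bound for the leapfrog algorithm. Our main result, Theorem 4, identifies the threshold between success and failure on every binary tree, for bounded log-rates and branch lengths and exact integration. Theorem 5 gives a correction that moves this threshold when exit rates are unequal.

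## 1. Rigorous Results

This section states the results. Their proofs appear in the appendices.

Let $Q=Q(\theta)$ be a $d\times d$ generator, $d\ge2$, that is continuously differentiable in $\theta\in\mathbb R^K$ and has positive off-diagonal entries $q_{xy}$. Write $\lambda_x=-q_{xx}$ for the exit rates, $P_t=e^{tQ}$ and $J_k=\partial Q/\partial\theta_k$. A chain $X$ runs along a finite rooted forest, with independent root states of law $\nu$. The branch above node $v$ has length $t_v$. The data $Y$ are the states at a fixed set of nodes.

Let $g$ be the gradient of the log-likelihood. A surrogate gradient results from replacing each $\partial_kP_{t_v}$ in the chain rule by an approximation. Any derivative of $\nu$ is computed exactly. We write $\delta$ for the surrogate gradient minus $g$.

The expectation $\mathbb E_\theta$ holds $\theta$ fixed, while $\mathbb E$ also averages over the prior. Thus all acceptance rates are stationary rates, averaged over data sets drawn from the model. Momenta $p$ are standard normal. Norms are Euclidean unless marked, and a bar denotes an average over the $d$ states.

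### The gradient error on an arbitrary tree

Write $[Q,J]=QJ-JQ$, and define
$$\kappa_x=\sum_{y\ne x}\sum_{k}\frac{[Q,J_k]_{xy}^2}{q_{xy}},\qquad \kappa=\sup_{s\ge0}\sum_x(\nu P_s)_x\,\kappa_x .$$

**Theorem 1.** *Use the approximation (1). On branch $v$, measure time $s$ from the parent and set*
$$m_{v,k}=\sum_{\text{jumps }x\to y\text{ at }s}s\,\frac{[Q,J_k]_{xy}}{q_{xy}}+\int_0^{t_v}s\,[Q,J_k]_{X_sX_s}\,ds .$$
*Then $\delta_k=\mathbb E_\theta[\sum_vm_{v,k}\mid Y]$, and*
$$\mathbb E_\theta\|\delta\|^2\le\frac\kappa3\sum_vt_v^3. \tag{3}$$

Now fix a prior density that is $C^1$ and positive on an open set, and set all forces to zero outside that set. Let $r(h)$ be the rejection rate of one leapfrog step of size $h$ that uses the exact gradient.

**Theorem 2.** *The rejection rate of surrogate HMC with (1) and $n$ leapfrog steps of size $h$ is at most*
$$n\,r(h)+\frac{nh}{4}\Big(\mathbb E\kappa\sum_vt_v^3\Big)^{1/2}.$$

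Only the second term involves the approximation. We evaluate it for the random-effects model of [2, 3], scaled so that exit rates are of order one. Fix $M\ge1$.

**(A1)** For $i\ne j$, $q_{ij}=d^{-1}\exp(b_{ij}+\theta_{ij})$, where the $b_{ij}\in[-M,M]$ are given. The root law does not depend on $\theta$, and $\nu_x\le M/d$ for all $x$.

Let $\mu_x=\mathbb E\lambda_x$ denote the prior mean exit rates.

**Corollary 3.** *Assume (A1). Let the $\theta_{ij}$ be iid with all exponential moments finite, for example Gaussian. Then*
$$\mathbb E\kappa\le C\big(1/d+\max_{x,y}(\mu_x-\mu_y)^2\big),$$
*where $C$ depends only on $M$ and the prior.*

When the $\mu_x$ agree, the approximation therefore contributes at most $Cnh(\sum_vt_v^3/d)^{1/2}$ to the rejection rate. This needs no symmetry of $Q$ and no condition on the tree.

### A sharp threshold for the sampler

For the converse we add two assumptions.

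**(A2)** The $\theta_{ij}$ are iid with density $u^2$, where $u\in C^2(\mathbb R)$ is positive on $(-M,M)$ and zero elsewhere.

**(A3)** The forest is one rooted binary tree with $N\ge2$ tips. The data are the tip states, and $1/M\le t_v\le M$ for all $v$.

From now on, $c$ and $C$ are positive constants that depend only on $M$ and $u$. Set
$$\sigma^2=\frac1d\sum_x(\mu_x-\bar\mu)^2,\qquad \Delta^2=N\Big(\sigma^2+\frac1d\Big).$$
Let $U$ be the negative log-posterior and $H=U+\|p\|^2/2$. The surrogate dynamics are
$$\dot\theta=p,\qquad \dot p=-\nabla U+\delta. \tag{4}$$
Let $a(\tau)$ be the acceptance rate when (4) is solved exactly for time $\tau$. For a fixed model, this is the limit of the leapfrog acceptance rate as $h\to0$ with $nh=\tau$.

**Theorem 4.** *Assume (A1)–(A3), and use either (1) or (2).*

*(i) For all $\tau\ge0$, $\;1-a(\tau)\le C\tau\Delta$.*

*Along any sequence of such models with $d\to\infty$ and $\Delta\to\infty$, the following also hold.*

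*(ii) Eventually, $c\Delta^2\le\mathbb E\|\delta\|^2\le C\Delta^2$.*

*(iii) For each fixed $\ell>0$,*
$$2\Phi(-C\ell)-o(1)\le a(\ell/\Delta)\le2\Phi(-c\ell)+o(1).$$

*(iv) If $\tau_*\Delta\to\infty$, then $\tau_*^{-1}\int_0^{\tau_*}a(\tau)\,d\tau\to0$.*

*If the likelihood is dropped from the force altogether, so that $\delta=-g$, the same four statements hold with $\Delta^2=N$.*

**Remark 1.** In this regime the relative mean squared error $\mathbb E\|\delta\|^2/\mathbb E\|g\|^2$ is of exact order $\sigma^2+1/d$. Two cases stand out.

- Suppose $\sigma^2=O(1/d)$, as when there are no fixed effects. Draw the duration uniformly from $[0,1]$ and let $d\to\infty$. The acceptance rate tends to one if $N/d\to0$ and to zero if $N/d\to\infty$. In the latter case, trajectories can still last $\sqrt d$ times longer than they could without the likelihood gradient.
- Suppose $\sigma$ stays bounded away from zero. The usable duration is then of order $N^{-1/2}$, the same order as with no likelihood gradient.

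**Remark 2.** Part (iv) averages over the duration, as a sampler with randomized trajectory length does. We do not exclude high acceptance at exceptional durations.

### A correction for unequal exit rates

The term $\sigma^2$ comes from one explicit part of the error, which can be subtracted. Under (A1), the derivative of $Q$ in $\theta_{ij}$ is $J_{ij}=q_{ij}e_i(e_j-e_i)^T$. Define
$$\beta_{ij}=\int_0^t\big(e^{-\lambda_it}-e^{-\lambda_is-\lambda_j(t-s)}\big)ds=te^{-\lambda_it}-\frac{e^{-\lambda_it}-e^{-\lambda_jt}}{\lambda_j-\lambda_i}, \tag{5}$$
with $\beta_{ij}=0$ if $\lambda_i=\lambda_j$.

**Theorem 5.** *Assume (A1)–(A3), and approximate $\partial P_t/\partial\theta_{ij}$ by $(te^{tQ}-\beta_{ij}I)J_{ij}$. Then $\mathbb E_\theta\|\delta\|^2\le CN/d$ for every $\theta$ in the support of the prior, and $1-a(\tau)\le C\tau\sqrt{N/d}$.*

Given the partial likelihood vectors, the new term costs $O(d^2)$ operations per branch. It requires no eigendecomposition.

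## Discussion

Two mechanisms make (1) effective. Short branches help through the cubes in (3). Many states help because, to leading order in $d$, moving a jump to the end of its branch matters only through the difference between two exit rates. With equal mean exit rates, the remaining error is of order $1/d$ per branch in mean square. These errors accumulate, and Theorem 4 shows that neither hidden ancestral states nor the shape of a binary tree can cancel them.

The converse requires bounded effects, holds the fixed effects constant, and uses an identity mass matrix and exact integration. It therefore does not literally cover the shrinkage priors used for SARS-CoV-2 in [3]. All our results concern acceptance rates. Mixing times, and the exact constant in Theorem 4(iii), remain open.

## A. Proof of Theorem 1

Fix $k$ and write $J=J_k$. We have $\nabla_JP_t=\int_0^tP_sJP_{t-s}\,ds$ [12], and the integrand has $s$-derivative $P_s[Q,J]P_{t-s}$. Integration by parts gives
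$$\mathcal E:=tP_tJ-\nabla_JP_t=\int_0^ts\,P_s[Q,J]P_{t-s}\,ds .$$
On a branch of length $t$ that starts at $x$, jumps $x'\to y'$ occur at time $s$ with intensity $P_s(x,x')q_{x'y'}$. Hence
$$\mathbb E_\theta\big[m_{v,k}1\{X_t=y\}\mid X_0=x\big]=\mathcal E(x,y).$$
The jump sum supplies the off-diagonal entries of $[Q,J]$, and the time integral supplies the diagonal ones.

The likelihood is linear in each $P_{t_v}$. The argument for Fisher's identity (see [13]) therefore gives
$$\delta_k=\mathbb E_\theta\Big[\sum_v\frac{\mathcal E(X_{v^1},X_v)}{P_{t_v}(X_{v^1},X_v)}\Bigm|Y\Big], \tag{6}$$
where $v^1$ is the parent of $v$ and $\mathcal E$ is evaluated at $t_v$. This holds for any surrogate, with $\mathcal E$ its matrix error. Combined with the previous display, it proves the representation.

Since $[Q,J]\mathbf 1=0$, the variable $m_{v,k}$ is a compensated jump sum. It has mean zero given the process off branch $v$ and its descendants, so different branches are orthogonal. The isometry for compensated sums gives
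$$\sum_k\mathbb E_\theta m_{v,k}^2=\int_0^{t_v}s^2\,\mathbb E_\theta\kappa_{X_s}\,ds\le\frac{\kappa t_v^3}3.$$
Jensen's inequality yields (3). ∎

## B. Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\rho$ be the joint density of $z=(Y,\theta,p)$. A volume-preserving bijection $\Psi$ that fixes $Y$ has rejection rate
$$1-\int\min(\rho,\rho\circ\Psi)=\tfrac12\|\rho\circ\Psi-\rho\|_{L^1}. \tag{7}$$
This quantity is subadditive under composition.

One surrogate step is an exact-gradient step, preceded and followed by the map $p\mapsto p+h\delta/2$. For that map, (7) is the mean total variation distance between two unit normal laws whose means differ by $h\delta/2$. It is therefore at most $\frac25\cdot\frac h2\mathbb E\|\delta\|$. The total is at most $nr(h)+\frac25nh\,\mathbb E\|\delta\|$. Now apply (3) and $2/(5\sqrt3)<1/4$. ∎

*Proof of Corollary 3.* For $x\ne y$,
$$[Q,J_{ij}]_{xy}=q_{ij}\big\{q_{xi}(1_{j=y}-1_{i=y})-1_{i=x}(q_{jy}-q_{xy})\big\}.$$
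Consequently,
$$\kappa_x=\sum_{y\ne x}\Big\{q_{xy}(\lambda_y-\lambda_x+q_{xy})^2+q_{xy}\sum_{j\ne y}q_{yj}^2+\sum_{i\ne x,y}\frac{q_{xi}^2\,[q_{iy}^2+(q_{xy}-q_{iy})^2]}{q_{xy}}\Big\}.$$
All positive and negative moments of $dq_{ij}$ are bounded, and $\|\lambda_x-\mu_x\|_{L^8}\le Cd^{-1/2}$. The inequalities of Minkowski and Hölder give $\|\kappa_x\|_{L^2}\le C(1/d+\max(\mu_y-\mu_z)^2)$.

Conditioning on the last jump shows that
$$P_t(x,y)=e^{-\lambda_xt}1_{x=y}+\int_0^t\sum_{z\ne y}P_s(x,z)\,q_{zy}\,e^{-\lambda_y(t-s)}ds. \tag{8}$$
By Cauchy–Schwarz,
$$\kappa\le\Big[M+\max_z\lambda_z^{-1}\cdot\max_z\Big(d\sum_{y\ne z}q_{zy}^2\Big)^{1/2}\Big]\big(\overline{\kappa_x^2}\big)^{1/2}.$$
Also $\lambda_z^{-1}\le(d-1)^{-2}\sum_{y\neq z}q_{zy}^{-1}$. This upper bound and $d\sum_{y\neq z}q_{zy}^2$ have bounded means and centered fourth moments $O(d^{-2})$. Their maxima over $z$ thus have bounded fourth moments, so the bracket is bounded in $L^2$. Another application of Cauchy–Schwarz completes the proof. ∎

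## C. Proof of Theorem 4

The idea is to construct, from nearby pairs of tips, a direction $f$ in which the gradient error steadily pushes the momentum. We first fix notation. We then deduce the theorem from six lemmas, which are stated and proved afterward.

Set $\chi=0$ for (1) and $\chi=1$ for (2). The case $\delta=-g$ is treated at the end. Limits refer to $d,\Delta\to\infty$, which forces $N\to\infty$. We write
$$F\le_*F'\quad\text{if}\quad\mathbb E(F-F')_+=o(\Delta^2).$$
This relation is transitive and additive, and conditional expectation preserves it.

**Matrix bounds.** Let $\Gamma(x,y)=1_{x=y}+1/d$ and $\Gamma_{ij}(y)=\Gamma(i,y)+\Gamma(j,y)$. Entrywise,
$$\Gamma^2\le3\Gamma,\qquad \Gamma(x,y)\Gamma(x,z)\le\Gamma(y,z)\Gamma_{yz}(x). \tag{9}$$
We have $c/d\le q_{ij}\le C/d$ and $c\le\lambda_x\le C$. Write $P_t=\operatorname{diag}(e^{-\lambda_xt})+G_t$. By (8),
$$0\le G_t\le C/d\qquad(t\ge0). \tag{10}$$
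Hence $\pi$ and all marginal laws of $X$ are at most $C/d$. For $1/M\le t\le2M$, we also have $P_t\ge c\Gamma$.

Expanding the exponential around its diagonal gives $|G_t|\le C/d$ for $-2M\le t\le0$ as well. For $|t|\le2M$, it follows that $|P_t|\le C\Gamma$ and
$$\partial_{ij}P_t(x,y)=q_{ij}\int_0^tP_s(x,i)\big[P_{t-s}(j,y)-P_{t-s}(i,y)\big]ds=O\big(\Gamma(x,i)\Gamma_{ij}(y)/d\big). \tag{11}$$

**Weights.** Put $\varepsilon_x=\lambda_x-\mu_x$ and
$$w_0(x)=1/d+\varepsilon_x^2+\overline{\varepsilon^2},\qquad w(x)=w_0(x)+\sigma^2+(\mu_x-\bar\mu)^2 .$$
Both functions are bounded and everywhere at least half their average. So $P_tw_0\le Cw_0$ and $P_tw\le Cw$ for $t\geq0$.

The $\varepsilon_x$ are independent and centered, with fourth moments $O(d^{-2})$. Thus $\mathbb E\bar w_0\le C/d$ and $\operatorname{Var}\bar w_0\le C/d^3$. Since $\bar w=\bar w_0+2\sigma^2$,
$$N\,\mathbb E\bar w\le C\Delta^2,\qquad N\bar w_0\le_*CN/d,\qquad N\bar w\le_*C\Delta^2. \tag{12}$$

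**Blocks.** We pack the tree with short paths between tips; similar packings appear in [14]. Let $k_i$ be the number of internal nodes with $i$ tip children. Then $k_0=k_2-1$ and $k_1+2k_2=N$.

A node of type 2 gives a two-edge path between tips. A node of type 1 whose parent has type 1 gives a three-edge path. At most $1+2k_0$ nodes of type 1 have no such parent. This yields at least $\max(k_2,N-3k_2)\ge N/4$ paths. Each shares edges with at most two others, so at least $N/12$ of them can be chosen edge-disjoint.

Call each chosen path, and each remaining edge, a *block*. Order the blocks by the depth of their top nodes. Let $\mathcal F_m$ be generated by $\theta$, the root state and the node states in the first $m$ blocks. The state $x_m$ at the top of block $m$ is $\mathcal F_{m-1}$-measurable. Given $\mathcal F_{m-1}$, the chain on block $m$ starts afresh from $x_m$. We abbreviate $\mathbb E_m=\mathbb E[\,\cdot\mid\mathcal F_{m-1}]$.

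An $(\mathcal F_m)$-adapted sequence $\zeta_m\in\mathbb R^{d(d-1)}$, and also its sum, is called *admissible* if
$$\mathbb E_m\zeta_m=0,\qquad\|\zeta_m\|_1\le C,\qquad\mathbb E_m|\zeta_{m,ij}|\le\frac Cd\Gamma_{ij}(x_m),\qquad\mathbb E_m\|\zeta_m\|^2\le Cw(x_m).$$
We write $e_{ij}$ for the coordinate vectors of $\mathbb R^{d(d-1)}$.

*Proof of Theorem 4.* The flow $\Psi_\tau$ of (4) exists for all time. Indeed, the surrogate likelihood gradient is bounded, and the prior potential diverges at the boundary of the cube. The flow preserves volume, and $\dot H=\langle p,\delta\rangle$. Differentiating $\rho$ along the flow in (7) gives
$$1-a(\tau)\le\frac\tau2\,\mathbb E|\langle p,\delta\rangle|\le\frac\tau2\big(\mathbb E\|\delta\|^2\big)^{1/2}. \tag{13}$$

By Lemma 1, $\delta=\mathbb E[S\mid\theta,Y]$ for an admissible sum $S$. Lemma 3 and Jensen's inequality give $\mathbb E\|\delta\|^2\le C\Delta^2$, which proves (i).

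Lemma 4 provides an admissible sum $f$ that depends only on $(\theta,Y)$. Conditioning on $(\theta,Y)$ in Lemmas 3 and 4 yields
$$\|\delta\|^2\le_*C\Delta^2,\qquad\|f\|^2\le_*C\Delta^2,\qquad c\Delta^2\le_*\langle f,\delta\rangle. \tag{14}$$
Cauchy–Schwarz now gives the lower bound in (ii). Lemma 5 shows that $\langle p,f\rangle$ drifts at a rate of at least $c\Delta^2$, and Lemma 6 converts this into (iii) and (iv). ∎

We turn to the lemmas. For a branch of length $t\in[1/M,M]$ with end states $x,y$, let $\mathcal E_{ij}$ be the surrogate derivative minus $\partial_{ij}P_t$. Put $\xi_{ij}(x,y)=\mathcal E_{ij}(x,y)/P_t(x,y)$. Let $\xi_m$ be the sum of these vectors over the branches of block $m$, and let $S=\sum_m\xi_m$.

**Lemma 1.** *We have*
$$\mathcal E_{ij}(x,y)=q_{ij}\big[\beta_{xy}1_{(i,j)=(x,y)}+\alpha_{xiy}(1_{j=y}-1_{i=y})+O(\Gamma(x,i)/d)\big], \tag{15}$$
*where*
$$\alpha_{xiy}=\int_0^t\big[G_t(x,i)-G_s(x,i)e^{-\lambda_y(t-s)}\big]ds-\chi t\pi_i=O(1/d).$$
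*For some $\omega_{xy}\in[c,C]$,*
$$\big\|\xi(x,y)-1_{x\ne y}\,\omega_{xy}(\lambda_y-\lambda_x)e_{xy}\big\|\le Cd^{-1/2}. \tag{16}$$
*The sum $S$ is admissible, and $\delta=\mathbb E[S\mid\theta,Y]$.*

*Proof.* The $(x,y)$ entry of the surrogate is $tq_{ij}(P_t(x,i)-\chi\pi_i)(1_{j=y}-1_{i=y})$. Subtract (11), and split each $P$ into its diagonal part and $G$. The purely diagonal terms give $1_{i=x}\beta_{xy}(1_{j=y}-1_{i=y})$, and $\beta_{xx}=0$. The terms containing $G_{t-s}$ are $O(\Gamma(x,i)/d)$. The remaining terms give $\alpha$. This proves (15).

By (5), $\beta_{xy}$ is $\lambda_y-\lambda_x$ times a number in $[c,C]$. After division by $P_t(x,y)\ge c/d$, the other terms in (15) are $O\big((1_{j=y}+1_{i=y}+\Gamma(x,i))/d\big)$. This gives (16) and $\|\xi\|_1\le C$.

Summing the absolute value of (15) over $y$ gives $\mathbb E_\theta[|\xi_{ij}|\mid x]\le C\Gamma(x,i)/d$. From (16) and (10), $\mathbb E_\theta[\|\xi\|^2\mid x]\le Cw(x)$. The vector $\xi$ is centered given $x$ because $\mathcal E_{ij}\mathbf 1=0$. These bounds extend to the lower branch of a three-edge block by (9) and $P_tw\le Cw$. The last claim is (6). ∎

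Let $N_x$ be the number of nodes in state $x$, and $T_x$ the total branch length spent in state $x$.

**Lemma 2.** *Both $\max_xN_x/N$ and $\max_xT_x/N$ tend to zero in probability. Moreover,*
$$\sum_vw(X_v)\le_*C\Delta^2,\qquad\sum_vw_0(X_v)\le_*CN/d .$$

*Proof.* Fix $k$. If two points of the tree are more than $2k$ edges apart, one of them lies at distance at least $ck$ below their most recent common ancestor. By (10), their states agree with probability at most $e^{-ck}+C/d$. Each node has at most $C(k)$ nodes within $2k$ edges. Hence
$$\mathbb E\sum_x(N_x^2+T_x^2)\le C(k)N+CN^2(e^{-ck}+1/d).$$
As $k$ is arbitrary, the first claim follows.

Nodes of depth less than $k$ contribute at most $C(k)$ to $\sum_vw(X_v)$. For any other node $v$, let $v^k$ be its $k$th ancestor and put $w_v=\mathbb E_\theta[w(X_v)\mid X_{v^k}]$. By (10),
$$w_v\le e^{-ck}w(X_{v^k})+C\bar w .$$
The sum of the first terms has mean at most $Ce^{-ck}\Delta^2$.

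The differences $w(X_v)-w_v$ are uncorrelated for nodes more than $2k$ edges apart. Since $w$ is bounded, their sum has second moment at most $C(k)\Delta^2$. Letting $k\to\infty$ last, we obtain $\sum_vw(X_v)\le_*CN\bar w$. The same argument applies to $w_0$, and (12) finishes the proof. ∎

**Lemma 3.** *An admissible sum $\Sigma=\sum_m\zeta_m$ satisfies $\mathbb E\|\Sigma\|^2\le C\Delta^2$ for all $d$ and $N$, and $\|\Sigma\|^2\le_*C\Delta^2$. For two admissible sums,*
$$\mathbb E\Big|\langle\Sigma,\Sigma'\rangle-\sum_m\mathbb E_m\langle\zeta_m,\zeta_m'\rangle\Big|=o(\Delta^2).$$

*Proof.* Put $B=\sum_m\mathbb E_m\|\zeta_m\|^2\le C\sum_vw(X_v)$. Then $\mathbb E\|\Sigma\|^2=\mathbb EB\le C\Delta^2$, and $B\le_*C\Delta^2$ by Lemma 2. Writing $\Sigma_m$ for the partial sums,
$$\|\Sigma\|^2-B=\sum_m\big(\|\zeta_m\|^2-\mathbb E_m\|\zeta_m\|^2\big)+2\sum_m\langle\Sigma_{m-1},\zeta_m\rangle .$$
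The first sum has variance at most $C\Delta^2$. For the second, use $\langle y,\zeta\rangle^2\le\|\zeta\|_1\sum_{ij}|\zeta_{ij}|y_{ij}^2$. Its predictable quadratic variation is then at most
$$\frac Cd\Big(\max_xN_x+\frac Nd\Big)\sum_{ij}\max_m\Sigma_{m,ij}^2 .$$
By Doob's inequality in each coordinate, the last sum has mean at most $C\Delta^2$. By Lemma 2 and $N/d\le\Delta^2$, the whole expression is $o(\Delta^4)$ in probability. Stopping the martingale shows that $(\|\Sigma\|^2-B)/\Delta^2\to0$ in probability.

The negative part of this ratio is at most $B/\Delta^2$, so it tends to zero in $L^1$. The ratio has mean zero, so its positive part does too. This proves the second claim, and polarization gives the third. ∎

**Lemma 4.** *There is an admissible sum $f=f(\theta,Y)$, smooth in $\theta$, such that*
$$c\Delta^2\le_*\langle f,S\rangle,\qquad\sum_{ij}\sup_\theta\mathbb E_\theta f_{ij}^2\le C\Delta^2,\qquad\mathbb E\|\nabla f\|_F^2=o(\Delta^4).$$

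*Proof.* **Construction.** Consider a path block $m$. One of its tips is a child of the top node. Let $X'$ be the state of that tip and $t$ its distance from the top. Let $X''$ and $t'$ be the state and distance of the other tip. For all states $y,z$, define
$$R_{yz}(x)=\sum_{x'}P_{-t}(x,x')P_t(x',y)P_{t'}(x',z),\qquad Z_m(y,z)=1\{X'=y,X''=z\}-R_{yz}(X').$$
Because $P_tP_{-t}=I$, we have $\mathbb E_mZ_m=0$. By (9), $|R_{yz}(x)|\le C\Gamma(y,z)\Gamma_{yz}(x)$. Therefore
$$\sum_{y,z}|Z_m(y,z)|\le C,\qquad\mathbb E_m|Z_m(y,z)|\le C\Gamma(y,z)\Gamma_{yz}(x_m). \tag{17}$$

Let $L\ge1$ be a constant to be chosen below, and put $\gamma_{yz}=\mu_z-\mu_y$. Note that
$$d\sigma^2\le\sum_z\gamma_{yz}^2\le d\,w(y),\qquad\sum_{y,z}\gamma_{yz}^2=2d^2\sigma^2. \tag{18}$$
For $y\neq z$, define
$$\phi_{m,yz}=\begin{cases}\gamma_{yz}Z_m(y,z)&\text{if }d\sigma^2\ge L\quad\text{(Case I)},\\ (2\chi-1)Z_m(z,z)/d&\text{if }d\sigma^2<L\quad\text{(Case II)}.\end{cases}$$
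Set $\phi_m=0$ on the other blocks, and let $f=\sum_m\phi_m$.

By (17) and (18), $f$ is admissible, with constants independent of $L$. The sum $Z=\sum_mZ_m$ satisfies $\mathbb E_\theta Z(y,z)^2\le CN\Gamma(y,z)/d$, which gives the second claim. By Lemma 3, the first claim reduces to
$$c\Delta^2\le_*\sum_m\mathbb E_m\langle\phi_m,\xi_m\rangle. \tag{19}$$

**Case I.** Write $\phi_m=\phi^0+\phi'$, where $\phi^0=\gamma_{X'X''}e_{X'X''}$. Write $\xi_m=\xi^0+\xi'$, where $\xi^0$ is the sum of $\omega_{xy}\gamma_{xy}e_{xy}$ over the branches $x\to y$ of the block. Terms with equal indices are zero. The bound on $R$, together with (16) and (18), gives
$$\mathbb E_m\|\phi'\|^2\le\frac Cdw(x_m),\qquad\mathbb E_m\|\xi^0\|^2\le Cw(x_m),\qquad\mathbb E_m\|\xi'\|^2\le Cw_0(x_m).$$

The product $\langle\phi^0,\xi^0\rangle$ is nonnegative. For each $z\ne x_m$, with conditional probability at least $c/d$, every node of the block has state $x_m$ except that $X''=z$. On that event the product is at least $c\gamma_{x_mz}^2$. By (18) and Young's inequality,
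$$\mathbb E_m\langle\phi_m,\xi_m\rangle\ge c\sigma^2-C(L^{-1/2}+d^{-1/2})\,w(x_m)-CL^{1/2}w_0(x_m).$$
Sum over the path blocks and apply Lemma 2. Here $N\sigma^2\ge\Delta^2/2$ and $N/d\le\Delta^2/L$. We obtain (19) with constant $c-CL^{-1/2}$, and we fix $L$ so that this is positive.

**Case II.** By (15), the column sums of $\xi$ on a branch $x\to y$ are
$$\sum_{i\ne j}\xi_{ij}=\Omega_{xy}1_{j=y\ne x}+O(1/d),\qquad\Omega_{xy}=\frac{q_{xy}\beta_{xy}+\sum_{i\ne y}q_{iy}\alpha_{xiy}}{P_t(x,y)}=O(1),$$
where $t$ is the length of that branch. Splitting off the diagonal parts in $R_{yy}$ gives
$$Z_m(y,y)=1\{X'=y\}\big(1\{X''=y\}-e^{-\lambda_yt'}\big)+O(1/d).$$

A branch leading toward $X''$ changes state and ends at $X'$ with conditional probability $O(1/d)$. The event $X''=X'\ne x_m$ also has conditional probability $O(1/d)$. Only the branch to $X'$ contributes to leading order. With $x=x_m$,
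$$d\,\mathbb E_m\langle\phi_m,\xi_m\rangle=(1-2\chi)\sum_{y\ne x}\Big[q_{xy}\beta_{xy}+\sum_{i\ne y}q_{iy}\alpha_{xiy}\Big]e^{-\lambda_yt'}+O(1/d).$$

Both $|\lambda_x-\bar\mu|$ and $\overline{|\lambda-\bar\mu|}$ are $O(\sqrt{w(x)})$. Up to an error of that order, we may drop the $\beta$ term and replace exit rates by $\bar\mu$. First replace $\lambda_y$, which makes $\alpha$ independent of $y$. Then use
$$\sum_{y\ne x,i}q_{iy}=\lambda_i+O(1/d),\qquad\sum_iG_s(x,i)=1-e^{-\lambda_xs}.$$
The sum becomes
$$\bar\mu e^{-\bar\mu t'}\Big[\int_0^t\big(1-e^{-\bar\mu(t-s)}\big)ds-\chi t\Big]=e^{-\bar\mu t'}\big[(1-\chi)\bar\mu t-1+e^{-\bar\mu t}\big].$$
This is at least $c$ for $\chi=0$ and at most $-c$ for $\chi=1$. Hence
$$d\,\mathbb E_m\langle\phi_m,\xi_m\rangle\ge c-C\sqrt{w(x_m)}.$$
In Case II, $\mathbb Ew(x_m)\le C/d$ and $N/d\ge\Delta^2/(1+L)$. So (19) holds.

**The derivative.** Put $n_x=\sum_v\Gamma(X_v,x)$, so that $\Gamma n\le3n$. Differentiate the three factors in $R$, and apply (11) and (9):
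$$|\partial_{ij}Z(y,z)|\le\frac Cd\,\Gamma_{ij}(y)\big[\Gamma(y,z)n_i+\Gamma(i,z)(n_i+n_z)\big]+(y\leftrightarrow z).$$
Since $\sum_j\Gamma_{ij}(y)^2\le Cd\,\Gamma(i,y)$, squaring and summing gives
$$\|\nabla Z(y,z)\|^2\le\frac Cd\,\Gamma(y,z)\big(n_y^2+n_z^2+\overline{n^2}\big).$$
Use (18) and $w\ge\sigma^2+1/d$. In both cases,
$$\|\nabla f\|_F^2\le\frac Cd\sum_xn_x^2w(x)\le C\Delta^2\cdot\frac{\max_xn_x}N\cdot\sum_xn_xw(x).$$
By Lemma 2 and (12), the middle factor is bounded and tends to zero in probability, while the last factor is $\le_*C\Delta^2$. The expectation is therefore $o(\Delta^4)$. ∎

**Lemma 5.** *The derivative of $A=\langle p,f\rangle$ along (4) satisfies $c\Delta^2\le_*\dot A$.*

*Proof.* We have
$$\dot A=\big[p^T(\nabla f)p-\operatorname{div}f\big]+\big[\operatorname{div}f-\langle f,\nabla U\rangle\big]+\langle f,\delta\rangle .$$
By (14), it suffices to show that each bracket has second moment $o(\Delta^4)$. For the first, the second moment is at most $2\mathbb E\|\nabla f\|_F^2$, and Lemma 4 applies.

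For the second, integration by parts against the posterior gives
$$\mathbb E\big(\operatorname{div}f-\langle f,\nabla U\rangle\big)^2=\mathbb E\operatorname{tr}\big[(\nabla f)^2\big]+\mathbb E\,f^T(\nabla^2U)f .$$
There are no boundary terms, because $e^{-U}$ and its gradient vanish on the boundary of the cube. The trace is at most $\|\nabla f\|_F^2$.

Let $V=-2\log u$. By (A2), $\mathbb E|V''(\theta_{ij})|\le C$. The log-likelihood of the complete path has Hessian $-\operatorname{diag}(q_{ij}T_i)$. The Hessian for the observed data is its conditional mean plus a covariance matrix [13]. Thus
$$\mathbb E\,f^T(\nabla^2U)f\le\sum_{ij}\mathbb E\big[f_{ij}^2|V''(\theta_{ij})|\big]+\frac{CN}d\,\mathbb E\Big[\frac{\max_iT_i}N\|f\|^2\Big].$$
The first term is at most $C\Delta^2$ by Lemma 4. The second is $o(\Delta^4)$ by Lemma 2 and (14). ∎

Lemma 5 holds at equilibrium, which the surrogate flow does not preserve. The last lemma carries it along trajectories. Its first step is a stopped version of Cruzeiro's method for controlling the density of a flow [15].

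**Lemma 6.** *Parts (iii) and (iv) follow from (i), (14) and Lemma 5.*

*Proof.* **Energy control.** Fix $\ell$ and put $\tau=\ell/\Delta$. For $0\le s\le1$, let $z_s=\Psi_{s\tau}z_0$, where $z_0$ has density $\rho$, and let $W_s=H(z_s)-H(z_0)$. Volume preservation gives, for $\varphi\ge0$,
$$\mathbb E\big[e^{-W_s}\varphi(z_s)\big]=\mathbb E\varphi(z_0). \tag{20}$$
Put $F=\tau|\langle p,\delta\rangle|$, so that $|dW_s/ds|=F(z_s)$. Truncating $\delta$ at norm $C\Delta$ and using (14), we write $F=F_1+F_2$ with nonnegative terms such that
$$\mathbb Ee^{F_1}\le e^{B},\quad B=1+C\ell^2,\qquad\mathbb EF_2=o(1).$$

Fix a level $R>0$, and let $\varsigma$ be the first time that $W$ reaches $R$. Put $m(s)=\mathbb E\int_0^{s\wedge\varsigma}F(z_r)\,dr$, which is finite by (20). Apply $x\le y+e^{x-y}$ with $x=F_1(z_s)$ and $y=W_s+B$. By (20),
$$m'(s)\le m(s)+B+1+e^R\,\mathbb EF_2 .$$
Gronwall's and Markov's inequalities give
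$$\mathbb P(\varsigma\le1)\le(2B+2)/R+o(1). \tag{21}$$
Taking $R=4B+4$ shows that $a(\tau)\ge ce^{-C\ell^2}-o(1)$. For small $\ell$ we use (i) instead. Together these bounds give the lower bound in (iii), after enlarging $C$.

**Upper bound.** Let $\varphi=(c\Delta^2-\dot A)_+/\Delta^2$, so that $\mathbb E\varphi\to0$ by Lemma 5. By (20),
$$\mathbb E\Big[1_{\varsigma>1}\int_0^1\varphi(z_s)\,ds\Big]\le e^R\,\mathbb E\varphi\to0 .$$
Since $R$ is arbitrary in (21), the integral tends to zero in probability. Hence, with probability tending to one, $A(z_1)\ge A(z_0)+2r$, where $r=c\ell\Delta/3$. Using (20) again,
$$a(\tau)\le\mathbb P\big(A(z_1)\le r\big)+\mathbb E\big[e^{-W_1}1\{A(z_1)>r\}\big]\le\mathbb P\big(|A(z_0)|\ge r\big)+o(1).$$
Given $(\theta,Y)$, the variable $A(z_0)$ is centered normal with variance $\|f\|^2$. By (14), $\|f\|\le C\Delta$ with probability tending to one. This completes (iii).

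**Long trajectories.** Consider the Hellinger affinity $\mathcal H(\tau)=\int\sqrt{\rho\cdot(\rho\circ\Psi_\tau)}\ge0$. By (7) and Cauchy–Schwarz,
$$a\le\mathcal H\le\sqrt{2a}.$$
Composition with $\Psi_\tau$ is a unitary group on $L^2$. As in von Neumann's ergodic theorem, we consider the time averages
$$v_T=\frac1T\int_0^T\sqrt\rho\circ\Psi_s\,ds,\qquad\|v_T\|_{L^2}^2=\frac2T\int_0^T\Big(1-\frac sT\Big)\mathcal H(s)\,ds .$$
The triangle inequality gives $\|v_{kT}\|_{L^2}\le\|v_T\|_{L^2}$ for every integer $k\ge1$.

Take $T=\ell/\Delta$. Eventually $T\le\tau_*$, so we may choose $k$ with $2\tau_*\le kT\le3\tau_*$. Because $\mathcal H\ge0$,
$$\frac1{\tau_*}\int_0^{\tau_*}a\le3\|v_{kT}\|_{L^2}^2\le\frac6T\int_0^T\sqrt{2a}.$$
By (iii) and Fatou's lemma, the upper limit of the right side is at most
$$\frac{12}\ell\int_0^\ell\sqrt{\Phi(-cs)}\,ds\le\frac C\ell .$$
Letting $\ell\to\infty$ proves (iv). ∎

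**The case $\delta=-g$.** Now $\mathcal E_{ij}=-\partial_{ij}P_t$. Splitting (11) as in Lemma 1 gives
$$\|\xi(x,y)+1_{x\ne y}\omega_{xy}e_{xy}\|\le Cd^{-1/2}$$
with $\omega_{xy}\in[c,C]$. The bounds $\|\xi\|_1\le C$ and $\mathbb E_\theta[|\xi_{ij}|\mid x]\le C\Gamma(x,i)/d$ still hold. So $S$ is admissible with $w\equiv1$ and $\Delta^2=N$.

In Lemma 4, use the construction of Case I with $\gamma_{yz}=-1$ for $y\ne z$. The main term $\langle\phi^0,\xi^0\rangle$ is nonnegative and has conditional mean at least $c$. The remainders contribute $O(d^{-1/2})$ per block, so (19) holds. The other estimates use only $\sum_{z\ne y}\gamma_{yz}^2\le dw(y)$ and $\sum_{y\ne z}\gamma_{yz}^2\le Cd^2\min_xw(x)$. Both remain true, and the rest of the proof is unchanged. ∎

## D. Proof of Theorem 5

The new term subtracts $q_{ij}\beta_{ij}1_{i=x}(1_{j=y}-1_{i=y})$ from (15) with $\chi=0$. This cancels the first term of (15) and leaves $q_{ij}\beta_{ij}1_{i=x=y}$ in its place.

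That remainder occurs only when $x=y$, where $P_t(x,x)\ge c$. It consists of $d-1$ entries of size $O(1/d)$. Together with the bounds in the proof of Lemma 1, this gives $\|\xi(x,y)\|^2\le C/d$ for all $x$ and $y$.

The matrix errors still have zero row sums, so the vectors on different branches are orthogonal. By (6) and Jensen's inequality, $\mathbb E_\theta\|\delta\|^2\le CN/d$. The acceptance bound follows from (13). ∎
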